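\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15cm,23cm}, top=2cm]{geometry}
\usepackage[colorlinks, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\w}{\omega}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Critical points of all tilts of an $\ell_0$ composite problem are local minimizers exactly when its active subproblems are locally convex}
\author{Claude}
\date{Autonomous unpublished manuscript}
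\maketitle

\emph{\textbf{Abstract}
Feng and Wu proved that every critical point of an $\ell_0$ composite problem is a local minimizer if the loss, the constraint set and the kernels of the inner map are convex.
We replace these assumptions by a necessary and sufficient condition.
For any locally Lipschitz loss, closed constraint set and continuous inner map, the conclusion holds for all linear perturbations of the objective if and only if, near each point, the subproblem determined by the support at that point is convex.
In that case it also holds for Clarke critical points and for all lower semicontinuous convex perturbations, with no constraint qualification.
Otherwise, some linear perturbation has a critical point from which the objective decreases at least quadratically.
The criterion applies to rank minimization as well. For example, the rank penalty of a linear matrix inequality has this property exactly when the feasible set is a polyhedron.}

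\section{Introduction}

The $\ell_0$ ``norm'' of a vector, the size of its support, is a standard sparsity penalty in compressed sensing, image restoration and subset selection. We study the composite model
\begin{equation}\label{model}
\min_{x\in\R^N} f(x):=f_1(x)+\|g(x)\|_0+\delta_X(x),
\end{equation}
in which $\delta_X$ is the indicator function of $X$. We assume only that
\begin{itemize}
\item $\dom f_1$ is open and $f_1$ is locally Lipschitz on it;
\item $g:\R^N\to\R^M$ is continuous;
\item $X$ is closed.
\end{itemize}

Convergence theorems for descent methods usually identify the limit only as a critical point \cite{ABS}, so it matters whether critical points are local minimizers. Bao et al.\ \cite{Bao} proved that they are for a weighted $\ell_0$ penalty with a smooth convex loss. Feng and Wu \cite[Theorem 3.1]{FW} proved it for \eqref{model} when $f_1$, $X$ and all the sets $\ker g_i=\{x:g_i(x)=0\}$ are convex. Wu, Pan and Bi \cite{WPB} developed subdifferential calculus for sums of $\|\cdot\|_0$ and certain extended-valued convex functions. Zhang, Xiu and Qi \cite{ZXQ} relate stationary points and local minimizers for affine $g$ and lower semicontinuous (lsc) convex losses. For Heaviside composite problems, epi-stationarity implies local optimality under a convexity-like condition \cite{HCP,FLP}. These results assume some form of convexity and deduce local optimality.

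We ask how much convexity is necessary. For this question the data must be allowed to vary, since a single function may have no critical point at all. We use the \emph{tilts} $f-\ip{v}{\cdot}$, $v\in\R^N$. The assumptions of \cite{FW} are invariant under tilting, so the theorem of \cite{FW} is already a statement about all tilts. If $f_1(x)=\|Ax-b\|^2$ with $A$ injective, tilting is the same as changing the observation $b$.

Deducing convexity from local support has a long history. Tietze \cite{T29} showed that an open connected set with a local supporting hyperplane at each boundary point is convex; see also \cite{Val}. Recently, Phat and Rockafellar \cite{PR} characterized convex locally Lipschitz functions, and locally convex closed sets, through variational convexity. Neither result settles our question. The sets that arise in \eqref{model} typically have empty interior. Variational convexity requires a subgradient inequality that is uniform near each pair $(x,v)$, whereas here the radius of local optimality may depend arbitrarily on the point and on the tilt. We must also exclude the possibility that the curvature of $f_1$ compensates for the nonconvexity of a set.

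The same question arises when $\|g(x)\|_0$ is replaced by the rank of a matrix $G(x)$. A $2\times2$ example in \cite{FW} shows that a critical point may then fail to be a local minimizer. It leaves open which rank models behave well.

Section \ref{l0r} gives a necessary and sufficient condition for a class of discontinuous functions that contains both models. Sufficiency is short and contains the theorem of Feng and Wu. The main work is necessity, which rests on a local support theorem for a Lipschitz function on an arbitrary closed set (Theorem \ref{support}). Section \ref{rankr} uses the condition to classify two families of rank penalties.

\section{Notations}

We write $B(x,r)$ for the closed Euclidean ball. Following \cite{FW}, for $\w\subseteq\{1,\dots,M\}$ we put
$$
\supp_g(x):=\{i:g_i(x)\ne0\},\qquad C_\w:=\{x\in\R^N:g_i(x)=0\text{ for all }i\notin\w\}.
$$
The \emph{active subproblem} at $\bar x$ is the minimization of $f_1$ over $X\cap C_\w$, where $\w=\supp_g(\bar x)$.

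A \emph{step penalty} is a proper lsc function $R:\R^N\to(-\infty,+\infty]$ with finitely many values. Its \emph{strata} are the sets $\{R=c\}$ with $c$ finite. For nonempty $X$, the function $\|g(\cdot)\|_0+\delta_X$ is a step penalty.

Let $f:\R^N\to(-\infty,+\infty]$, $\bar x\in\dom f$ and $B=B(\bar x,r)$ with $r>0$. A closed set $S$ with $\bar x\in S\subseteq B$ is a \emph{sheet} of $f$ at $\bar x$ (in $B$) if $f$ is finite and Lipschitz on $S$ and
\begin{equation}\label{gap}
\inf_{B\setminus S}f>\max_S f .
\end{equation}
The sheet is \emph{convex} if $S$ is convex and $f$ is convex on $S$. The intersection of a sheet with a smaller concentric ball is again a sheet. Any two sheets at $\bar x$ coincide near $\bar x$, because a sequence $x_k\to\bar x$ eventually lies in $S$ if and only if $f(x_k)\to f(\bar x)$. We say that $f$ is \emph{Lipschitz up to jumps} if it has a sheet at each point of $\dom f$.

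The tangent cone, regular normal cone and limiting normal cone of a set $S$ at $x$ are $\T_S(x)$, $\hat\Nc_S(x)$ and $\Nc_S(x)$, as in \cite{RW}. The regular, limiting and Clarke subdifferentials $\hat\partial f(x)\subseteq\partial f(x)\subseteq\bar\partial f(x)$ consist of the vectors $v$ for which $(v,-1)$ belongs, respectively, to $\hat\Nc_{\epi f}(x,f(x))$, to $\Nc_{\epi f}(x,f(x))$, and to the closed convex hull of the latter cone. For convex $f$, all three are the usual subdifferential. A point $x\in\dom f$ is \emph{critical} if $0\in\partial f(x)$ and \emph{Clarke critical} if $0\in\bar\partial f(x)$. It is a point of \emph{quadratic descent} if
$$
\liminf_{y\to x,\;y\neq x}\frac{f(y)-f(x)}{\|y-x\|^2}<0 .
$$

A set $S$ is \emph{locally convex at} $x\in S$ if $S\cap B(x,r)$ is convex for some $r>0$. Such points form a relatively open subset of $S$. If all points of $S$ are of this kind, $S$ is \emph{locally convex}, and its connected components are then relatively open.

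We use the following known facts.
\begin{itemize}
\item[(F1)] Let $\psi$ be proper, lsc and finite at $x$. Then $\hat\partial\psi(x)$ is closed and convex. If $\varphi$ is $L$-Lipschitz on $\R^N$, then $\partial(\psi+\varphi)(x)\subseteq\partial\psi(x)+B(0,L)$. Adding a smooth function translates the limiting subdifferential by its gradient. For a closed set $S$ we have $\partial\delta_S=\Nc_S$ on $S$. See \cite[8.6, 8.8, 8.14, 9.13, 10.10]{RW}.
\item[(F2)] Let $S$ be closed, $x\in S$ and $\Nc_S(x)=\hat\Nc_S(x)$. Then $\T_S(x)$ and $\Nc_S(x)$ are closed convex cones, polar to each other. For every $e\in\T_S(x)$, the distance from $e$ to $\T_S(y)$ tends to $0$ as $y\to x$ in $S$. See \cite[6.29, 6.30]{RW}.
\item[(F3)] (Tietze--Nakajima.) A closed, connected, locally convex subset of $\R^N$ is convex \cite{T28,Val}.
\end{itemize}

\section{Local convexity is necessary and sufficient}\label{l0r}

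Our main result is the following.

\begin{theorem}\label{main}
Let $f$ be Lipschitz up to jumps. The following statements are equivalent.
\begin{itemize}
\item[(a)] For every $v\in\R^N$, every critical point of $f-\ip{v}{\cdot}$ is a local minimizer of $f-\ip{v}{\cdot}$.
\item[(b)] No tilt of $f$ has a critical point of quadratic descent.
\item[(c)] $f$ has a convex sheet at every point of $\dom f$.
\item[(d)] For every proper lsc convex $h:\R^N\to(-\infty,+\infty]$, every Clarke critical point of $f+h$ is a local minimizer of $f+h$.
\end{itemize}
The objective of \eqref{model} is Lipschitz up to jumps. For this objective, (c) means that every $\bar x\in\dom f$ is the center of a ball $B\subseteq\dom f_1$ such that
\begin{equation}\label{crit}
B\cap X\cap C_{\supp_g(\bar x)}\ \text{ is convex and $f_1$ is convex on it.}
\end{equation}
\end{theorem}

We postpone the proof. The first two lemmas reduce the problem to a single sheet. They are a form of the jump argument of \cite{Nik} and \cite[Lemma 3.2]{FW}.

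\begin{lemma}\label{step}
Let $f=f_1+R$, where $f_1$ is locally Lipschitz on its open domain and $R$ is a step penalty. For $\bar x\in\dom f$ and every sufficiently small ball $B$ centered at $\bar x$, the set $S=\{x\in B:R(x)=R(\bar x)\}$ is a sheet of $f$. In model \eqref{model}, $S=B\cap X\cap C_{\supp_g(\bar x)}$.
\end{lemma}
\begin{proof}
Let $c>0$ be a lower bound for the distances between distinct finite values of $R$. For small $B$ we have $R\ge R(\bar x)$ on $B$ by lower semicontinuity, and $f_1$ is Lipschitz on $B$ with oscillation at most $c/2$. Then $S=B\cap\{R\le R(\bar x)\}$ is closed. Also $R\ge R(\bar x)+c$ on $B\setminus S$, which gives \eqref{gap}. The last claim holds because $\supp_g(x)\supseteq\supp_g(\bar x)$ near $\bar x$.
\end{proof}

\begin{lemma}\label{local}
Let $S$ be a sheet of $f$ in $B$, let $h$ be proper and lsc, and let $x\in S\cap\inte B\cap\dom h$. Then $f+h$ and $f+h+\delta_S$ have the same limiting and Clarke subdifferentials at $x$. Moreover, $x$ is a local minimizer of one if and only if it is a local minimizer of the other.
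\end{lemma}
\begin{proof}
By \eqref{gap} and the lower semicontinuity of $h$, there is $c>0$ such that $(f+h)(y)\ge(f+h)(x)+c$ for all $y\notin S$ near $x$. This proves the second claim. It also shows that the two epigraphs coincide near $(x,(f+h)(x))$, which proves the first.
\end{proof}

The next two lemmas are classical, the second being a special case of the viability theorem \cite{Aub}. We include their short proofs.

\begin{lemma}\label{oned}
Let $\theta$ be a real continuous function on a convex set $K$. Suppose that each $x\in K$ is a local minimizer on $K$ of $\theta-\ell_x$ for some linear function $\ell_x$. Then $\theta$ is convex.
\end{lemma}
\begin{proof}
After restricting to a segment and subtracting an affine function, it suffices to show that $\theta\le0$ when $K=[0,1]$ and $\theta(0)=\theta(1)=0$. Otherwise the largest maximizer $t$ lies in $(0,1)$. An affine function that touches $\theta$ from below at an interior maximum is constant. So $\theta$ is constant near $t$, contrary to the choice of $t$.
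\end{proof}

\begin{lemma}\label{curve}
Let $S$ be closed, $x\in S$, $\tau>0$, and let $\Xi$ be nonempty, compact and convex. Suppose that $\T_S(y)\cap\Xi\ne\emptyset$ for all $y\in S\cap O$, where $O$ is an open set containing $x+[0,\tau]\Xi$. Then there is a continuous curve $\gamma:[0,\tau]\to S$ with $\gamma(t)\in x+t\Xi$ for all $t$.
\end{lemma}
\begin{proof}
Let $0\le s<s+\sigma\le\tau$ and $y\in S\cap(x+s\Xi)$. We claim that $S$ meets $y+\sigma\Xi$. For small $\eps>0$, the set $\Xi_\eps=\Xi+B(0,\eps)$ satisfies $y+[0,\sigma]\Xi_\eps\subseteq O$. By compactness there is a largest $t\in[0,\sigma]$ such that $S\cap(y+t\Xi_\eps)$ contains a point $y'$. Since $\T_S(y')$ meets $\Xi$, the set $S$ meets $y'+t'\Xi_\eps\subseteq y+(t+t')\Xi_\eps$ for arbitrarily small $t'>0$. Hence $t=\sigma$, and letting $\eps\to0$ proves the claim.

With $\sigma=\tau/k$ we obtain points $y_0=x,y_1,\dots,y_k$ of $S$ with $y_{j+1}\in y_j+\sigma\Xi$. Their piecewise linear interpolants $\gamma_k$ have a common Lipschitz constant, satisfy $\gamma_k(t)\in x+t\Xi$, and stay within $O(1/k)$ of $S$. A subsequence converges uniformly to the required curve.
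\end{proof}

Now let $S\subseteq\R^N$ be closed, let $U$ be open, let $\varphi$ be $L$-Lipschitz on $\R^N$, and put $p:=\varphi+\delta_S$. Consider the hypothesis
\begin{equation}\label{H}
x\in S\cap U,\quad v\in\partial p(x)\quad\Longrightarrow\quad x\text{ is a local minimizer of }p-\ip{v}{\cdot}.\tag{H}
\end{equation}

\begin{lemma}\label{regular}
Assume \eqref{H}, and let $x\in S\cap U$. Then
$$
\partial p(x)\cap B(0,L)\neq\emptyset,\qquad \partial p(x)+\Nc_S(x)\subseteq\partial p(x),\qquad \Nc_S(x)=\hat\Nc_S(x).
$$
\end{lemma}
\begin{proof}
By \eqref{H}, $\partial p(x)=\hat\partial p(x)$, so this set is closed and convex. Applying (F1) to $\delta_S=p-\varphi$ gives $\Nc_S(x)\subseteq\partial p(x)+B(0,L)$. The first claim follows since $0\in\Nc_S(x)$.

Let $w\in\Nc_S(x)$. For every $t\ge1$ there is $u_t\in B(0,L)$ with $tw+u_t\in\partial p(x)$. If $v\in\partial p(x)$, then
$$
v+w=\lim_{t\to\infty}\big[(1-t^{-1})v+t^{-1}(tw+u_t)\big]\in\partial p(x).
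$$
Finally, for fixed $t$ and all $y\in S$ sufficiently near $x$, \eqref{H} gives
$$
t\ip{w}{y-x}\le\varphi(y)-\varphi(x)-\ip{u_t}{y-x}\le2L\|y-x\|.
$$
As $t$ is arbitrary, $w\in\hat\Nc_S(x)$.
\end{proof}

Regularity alone allows $S$ to bend, and to branch as two tangent parabolas do. The next theorem shows that \eqref{H} excludes both.

\begin{theorem}\label{support}
Assume \eqref{H}. Then $S$ is locally convex at every point of $S\cap U$, and $\varphi$ is convex on every convex subset of $S\cap U$.
\end{theorem}
\begin{proof}
Since $\partial p$ is nonempty on $S\cap U$, the claim about $\varphi$ follows from \eqref{H} and Lemma \ref{oned}.

For $y\in S\cap U$, let $V(y)$ be the linear span of $\T_S(y)$, and let $m(y)=\dim V(y)$. By Lemma \ref{regular}, (F2) applies at all these points. We prove local convexity by downward induction on $m(y)$. Fix $m$, and assume that $S$ is locally convex at all $y\in S\cap U$ with $m(y)>m$; this is vacuous for $m=N$. Consider a point of $S\cap U$ where the dimension equals $m$, and translate it to the origin. If $m=0$, it is isolated in $S$ and there is nothing to prove. So let $m\ge1$. Put $V=V(0)$, and let $\pi$ be the orthogonal projection onto $V$.

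\medskip
\emph{Step 1: curves in $S$ with prescribed projection.}
Choose a basis $e_1,\dots,e_m$ of $V$ in $\T_S(0)$, scaled so that $d=\sum_ie_i$ has norm $1$. By (F2), there are $e_i(y)\in\T_S(y)$ with $e_i(y)\to e_i$ as $y\to0$ in $S$. For $y$ near $0$, the vectors $\pi e_i(y)$ form a basis of $V$. The coordinates $a_i$ of $e\in V$ in this basis tend to $1$ as $(y,e)\to(0,d)$. Once they are positive, $\sum_ia_ie_i(y)$ lies in the convex cone $\T_S(y)$. This vector projects to $e$ and tends to $d$. Hence there are $\tau>0$ and $\eta\in(0,1)$ such that, with
$$
B:=B(0,4\tau)\subseteq U,\qquad E:=V\cap B(d,\eta),\qquad \Xi_e:=\{\xi:\pi\xi=e,\ \|\xi\|\le2\},
$$
we have $\T_S(y)\cap\Xi_e\ne\emptyset$ for all $y\in S\cap B$ and $e\in E$. In particular,
\begin{equation}\label{onto}
\pi V(y)=V\quad\text{and}\quad m(y)\ge m\qquad(y\in S\cap B).
\end{equation}
By Lemma \ref{curve}, for every $x\in S\cap B(0,\tau)$ and $e\in E$ there is a continuous curve $\gamma:[0,\tau]\to S\cap\inte B$ with
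\begin{equation}\label{lift}
\pi\gamma(t)=\pi x+te,\qquad\|\gamma(t)-x\|\le2t .
\end{equation}

\medskip
\emph{Step 2: if $y\in S\cap\inte B$ and $m(y)>m$, then the component of $S\cap B$ containing $y$ is convex, and $m(\cdot)>m$ on it.}
By the induction hypothesis, $y$ has a convex neighborhood $K_0$ in $S$, which we may take inside $B$. Its dimension is at least $m(y)$. By Zorn's lemma, $K_0$ lies in a maximal convex subset $K$ of $S\cap B$. By maximality $K$ is closed, hence compact. For $z\in K$ we have $K-z\subseteq\T_S(z)$, so $m(z)\ge\dim K>m$. Thus $S$ is locally convex at every point of $K$.

Consequently, for small $\eps>0$, the closed set
$$
S'=S\cap B\cap\big(K+B(0,\eps)\big)
$$
is locally convex. Its component containing $K$ is convex by (F3), so it equals $K$ by maximality. Therefore $K$ is open in $S'$. As $S'$ is a neighborhood of $K$ in $S\cap B$, the set $K$ is both open and closed in $S\cap B$. It is the component in question.

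\medskip
\emph{Step 3: for every curve from Step 1, the segment $[x,\gamma(\tau)]$ lies in $S$.}
If $m(\gamma(t))>m$ for some $t$, this follows from Step 2. Otherwise $m(\gamma(t))=m$ for all $t$, and we show that $\gamma$ is affine.

Fix $w\in V^\perp$ and $t\in[0,\tau]$, and put $y=\gamma(t)$. By \eqref{onto}, $V\cap V(y)^\perp=\{0\}$. Counting dimensions gives $\R^N=V\oplus V(y)^\perp$. Since $V(y)^\perp\subseteq\Nc_S(y)$, Lemma \ref{regular} shows that $\partial p(y)$ contains a translate of $V(y)^\perp$. It therefore contains $w+a$ for some $a\in V$. By \eqref{H} and \eqref{lift}, $t$ is a local minimizer of
$$
s\mapsto\varphi(\gamma(s))-\ip{w}{\gamma(s)}-s\ip{a}{e}.
$$
As $t$ was arbitrary, Lemma \ref{oned} shows that $\varphi\circ\gamma-\ip{w}{\gamma}$ is convex on the whole interval $[0,\tau]$. This holds for every $w\in V^\perp$. Replace $w$ by $\pm kw$, divide by $k$, and let $k\to\infty$. We find that $\ip{w}{\gamma}$ is both convex and concave. Since $\pi\gamma$ is affine as well, $\gamma$ is affine.

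\medskip
\emph{Step 4: near $0$, the set $S$ lies in $V$.}
Apply Step 3 with $x=0$ and $e\in E$. Since $[0,\gamma(\tau)]\subseteq S$, we have $\gamma(\tau)\in\T_S(0)\subseteq V$, so $\gamma(\tau)=\tau e$. Thus $\tau E\subseteq S$, and $z:=\tau d$ satisfies $V\subseteq\T_S(z)$. The points $z$ and $0$ lie in the same component of $S\cap B$, so $m(z)\le m$ by Step 2. Hence
\begin{equation}\label{Tz}
\T_S(z)=V .
\end{equation}

Now let $x_k\to0$ in $S$. For large $k$ we have $\|x_k\|\le\tau$ and $d-\pi x_k/\tau\in E$. Steps 1 and 3, applied with this direction, give $z_k\in B$ such that
$$
[x_k,z_k]\subseteq S,\qquad\pi z_k=z .
$$
Every cluster point $z'$ of $(z_k)$ satisfies $[0,z']\subseteq S$, so $z'\in V$ and $z'=\pi z'=z$. Therefore $z_k\to z$. If $z_k\ne z$ infinitely often, then $\T_S(z)$ contains a unit vector of $V^\perp$, contrary to \eqref{Tz}. So for large $k$ we have $[x_k,z]\subseteq S$. This gives $x_k-z\in\T_S(z)=V$, and thus $x_k\in V$. As the sequence was arbitrary, $S\cap B(0,r)\subseteq V$ for some $r\in(0,\tau]$.

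\medskip
\emph{Step 5: $S$ is locally convex at $0$.}
We first write $S$ as a Lipschitz epigraph in $V$, by the usual cone argument (cf.\ \cite{R79}). Step 4 and \eqref{lift} give
$$
x+te\in S\qquad\text{for }x\in S\cap B(0,r/3),\ e\in E,\ 0\le t\le r/3 .
$$
Write $(u,s)$ for $u+sd$, where $u\in V\cap d^\perp$. Put $\beta=r/6$, $D=\{u\in V\cap d^\perp:\|u\|<\eta\beta/2\}$ and $Z=D\times(-\beta,\beta)$. For points $(u,s)$ and $(u',s')$ of $Z$, we obtain
\begin{equation}\label{cone}
(u,s)\in S,\quad s'\ge s+\|u'-u\|/\eta\quad\Longrightarrow\quad(u',s')\in S .
\end{equation}
In particular, $(u,\beta/2)\in S$ for all $u\in D$. If some $(u,s)\in S\cap Z$ has $s\le-\beta/2$, then \eqref{cone} shows that $S$ contains a neighborhood of $0$ in $V$, and we are done. Otherwise, \eqref{cone} and the closedness of $S$ give
$$
S\cap Z=\{(u,s)\in Z:s\ge\chi(u)\}
$$
for a $(1/\eta)$-Lipschitz function $\chi:D\to[-\beta/2,\beta/2]$.

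Fix $k\ge L$ and $u\in D$, and put $y=(u,\chi(u))$. Near $y$, the set $S$ coincides with the epigraph of $\chi$, so $-d\notin\T_S(y)$. By polarity, some $w\in\Nc_S(y)$ has $\ip{w}{d}<0$. Take a vector of $\partial p(y)\cap B(0,L)$ and add a suitable nonnegative multiple of $w$. By Lemma \ref{regular}, this produces $v\in\partial p(y)$ with $\ip{v}{d}=-k$. By \eqref{H}, $u$ is a local minimizer of
$$
u'\mapsto\varphi(u',\chi(u'))+k\chi(u')-\ip{v}{u'} .
$$
Lemma \ref{oned} shows that $\varphi(\cdot,\chi(\cdot))+k\chi$ is convex on $D$. Dividing by $k$ and letting $k\to\infty$, we conclude that $\chi$ is convex. Hence $S\cap Z$ is a convex neighborhood of $0$ in $S$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The implications (d)$\Rightarrow$(a)$\Rightarrow$(b) are immediate.

(b)$\Rightarrow$(c). Let $S$ be a sheet at $\bar x$ in $B$, and put $U=\inte B$. For $\eps>0$, let
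$$
p_\eps=f+\eps\|\cdot\|^2+\delta_S .
$$
This function is Lipschitz on the compact set $S$, so $p_\eps=\varphi_\eps+\delta_S$ for a Lipschitz extension $\varphi_\eps$ to $\R^N$. Let $x\in S\cap U$. By Lemma \ref{local} and (F1), each element of $\partial p_\eps(x)$ has the form $v+2\eps x$ with $v\in\partial f(x)$. For $y$ near $x$, (b) gives
$$
p_\eps(y)-p_\eps(x)-\ip{v+2\eps x}{y-x}\ \ge\ f(y)-f(x)-\ip{v}{y-x}+\eps\|y-x\|^2\ \ge\ 0 .
$$
So $p_\eps$ satisfies \eqref{H}. Theorem \ref{support} with $\eps=1$ gives a ball $B'\subseteq U$ centered at $\bar x$ such that $S\cap B'$ is convex. The same theorem shows that $f+\eps\|\cdot\|^2$ is convex on this fixed set for every $\eps>0$. Letting $\eps\to0$, we see that $S\cap B'$ is a convex sheet.

(c)$\Rightarrow$(d). Let $\bar x$ be a Clarke critical point of $f+h$, and let $S$ be a convex sheet of $f$ at $\bar x$. By Lemma \ref{local}, $\bar x$ is a Clarke critical point of the convex function $f+h+\delta_S$, and hence minimizes it. By the same lemma, $\bar x$ is a local minimizer of $f+h$.

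The claims about \eqref{model} follow from Lemma \ref{step}, since any two sheets at a point coincide near that point.
\end{proof}

It follows that a single loss is enough to test a penalty. In particular, no locally Lipschitz loss on $\R^N$, however strongly convex, can compensate for a stratum that is not locally convex.

\begin{corollary}\label{benign}
For a step penalty $R$, the following statements are equivalent.
\begin{itemize}
\item[(i)] Every stratum of $R$ is locally convex.
\item[(ii)] For every proper lsc convex $h$, every Clarke critical point of $h+R$ is a local minimizer.
\item[(iii)] There is an injective matrix $A$ such that, for every $b$, every critical point of $\|Ax-b\|^2+R(x)$ is a local minimizer.
\item[(iv)] There is a locally Lipschitz $f_1:\R^N\to\R$ such that every critical point of every tilt of $f_1+R$ is a local minimizer of that tilt.
\end{itemize}
\end{corollary}
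\begin{proof}
Lemma \ref{step} and Theorem \ref{main} give (i)$\Rightarrow$(ii) with $f=R$, and (iv)$\Rightarrow$(i) with $f=f_1+R$. Clearly (ii) implies (iii). For (iii)$\Rightarrow$(iv), take $f_1(x)=\|Ax\|^2$ and use the surjectivity of $A^T$.
\end{proof}

We call $R$ \emph{benign} if these conditions hold.

\medskip
\emph{Remark.}
The assumptions of \cite[Theorem 3.1]{FW} imply \eqref{crit}, and a convex function is locally Lipschitz on an open domain. So Theorem \ref{main} contains that result. Condition \eqref{crit} can hold when all three convexity assumptions of \cite{FW} fail. Let $1\le k<N$, let $Q$ be symmetric, and take
$$
f_1(x)=x^TQx,\qquad g(x)=\big(x_1,\dots,x_N,(x_ix_j)_{i<j}\big),\qquad X=\{x:\|x\|_0\le k\}.
$$
The sets $X\cap C_{\supp_g(\bar x)}$, $\bar x\in X$, are the coordinate subspaces of dimension at most $k$. Hence (a) holds if and only if all $k\times k$ principal submatrices of $Q$ are positive semidefinite. This is the case for the indefinite matrix $Q=kI-\mathbf 1\mathbf 1^T$.

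\medskip
\emph{Remark.}
Three examples show the role of the hypotheses in Theorem \ref{main}.
\begin{enumerate}
\item Let $X$ be the union of the two axes of $\R^2$, and let $f=\|\cdot\|^2+\delta_X$. Condition (c) fails only at $0$, where $\partial f(0)=X$ and $\hat\partial f(0)=\{0\}$. The conclusion of (a) holds for all $v\notin X$. It holds for all $v$ if criticality is defined by $\hat\partial$. So (a) cannot be weakened to almost all tilts, or to regular subgradients.
\item Let $X=\{0\}\cup\{1/k:k=1,2,\dots\}$ and $f(x)=\sqrt{|x|}+\delta_X(x)$. Every point of $X$ is a local minimizer of every tilt, but $X$ is not locally convex at $0$. Also (d) fails at $0$ for $h(x)=-2\sqrt{|x|}+\delta_{[0,\infty)}(x)$. So Lipschitz continuity cannot be replaced by continuity.
\item Let $f=0$ on the disc $B((0,1),1)$, let $f=\|\cdot\|^2$ on the rest of the half-plane $x_2\ge0$, and let $f=+\infty$ elsewhere. There are convex sheets at all nonzero points of $\dom f$, and $\partial f(0)=\{(0,-t):t\ge0\}$. Thus (a) holds. Yet $\epi f$ is not locally convex at $(0,f(0))$, as it would be under (c). So the jumps in \eqref{gap} cannot be allowed to shrink to zero.
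\end{enumerate}

\section{Benign penalties in rank minimization}\label{rankr}

We turn to the model
\begin{equation}\label{model2}
\min_{x\in\R^N}F_1(x)+\rank G(x)+\delta_X(x),
\end{equation}
where
\begin{itemize}
\item $F_1:\R^N\to\R$ is locally Lipschitz;
\item $G$ is a continuous matrix-valued map on $\R^N$;
\item $X$ is nonempty and closed.
\end{itemize}
The function $\rank G+\delta_X$ is a step penalty, so Theorem \ref{main} and Corollary \ref{benign} apply to \eqref{model2}. For affine symmetric $G$, the criterion becomes explicit.

\begin{theorem}\label{rank}
Let $G$ be an affine map from $\R^N$ to the real symmetric $n\times n$ matrices.
\begin{itemize}
\item[(a)] Suppose that $X=\{x:G(x)\succeq0\}$ is nonempty. Then $\rank G+\delta_X$ is benign if and only if $X$ is a polyhedron.
\item[(b)] Suppose that $G(x_0)\succ0$ for some $x_0$. Then $\rank G$ is benign on $\R^N$ if and only if there is an invertible matrix $P$ such that $P^TG(x)P$ is diagonal for all $x$. In that case $\rank G(x)=\|g(x)\|_0$ for an affine map $g$.
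\end{itemize}
\end{theorem}
\begin{proof}
In both parts the strata are semialgebraic, so they have finitely many connected components \cite[Theorem 2.4.5]{BCR}.

(a) The smallest face of $X$ containing $x$ is $\{y\in X:\ker G(y)\supseteq\ker G(x)\}$ \cite{RG}. A closed convex set is a polyhedron if and only if it has finitely many faces \cite[Theorem 19.1]{R70}. Hence $X$ is a polyhedron if and only if $\ker G$ takes finitely many values on $X$.

Suppose that the strata are locally convex. If $y$ is sufficiently near $x$ and in the same stratum, then so is their midpoint. By positive semidefiniteness,
$$
\ker G\big(\tfrac{x+y}2\big)=\ker G(x)\cap\ker G(y).
$$
The three kernels have the same dimension, so they are equal. Thus $\ker G$ is constant on each component of each stratum, and takes finitely many values.

Conversely, suppose that $\ker G$ takes finitely many values on $X$, and let $y_k\to x$ within one stratum. A subspace that equals $\ker G(y_k)$ for infinitely many $k$ is contained in $\ker G(x)$, and so equals it by dimension. Near $x$, the stratum therefore coincides with the convex set $\{y\in X:\ker G(y)=\ker G(x)\}$.

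(b) If $P$ exists, let $g(x)$ be the diagonal of $P^TG(x)P$. The sets $C_\w$ are then affine, so the penalty is benign.

Conversely, suppose that the strata are locally convex. After a translation and a congruence, we may assume that $G(x)=I+J(x)$ with $J$ linear. Let $\Gamma$ be a component of a stratum of rank less than $n$. The affine hull of a convex neighborhood of $x$ in $\Gamma$ does not depend on the neighborhood, and is locally constant in $x$. It is therefore a single affine subspace $\Lambda\supseteq\Gamma$. The polynomial $\det G$ vanishes on a nonempty open subset of $\Lambda$, hence on all of $\Lambda$. So $0\notin\Lambda$, and $\Lambda\subseteq\{\ell=-1\}$ for some linear form $\ell$.

Choose one such form for each $\Gamma$, and let $\mathcal L$ be the finite set consisting of these forms and $0$. If $\lambda\ne0$ is an eigenvalue of $J(x)$, then $G(-x/\lambda)$ is singular. It follows that every eigenvalue of $J(x)$ belongs to $\{\ell(x):\ell\in\mathcal L\}$.

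The remaining step is a form of the Motzkin--Taussky theorem \cite{MT}, which we prove directly. Let $Y\neq\{0\}$ be a subspace invariant under all $J(x)$. Choose $\bar x$ at which the members of $\mathcal L$ take distinct values. The largest eigenvalue of $J(x)|_Y$ is continuous in $x$, so it equals a fixed $\ell\in\mathcal L$ near $\bar x$. Take a unit vector $u\in Y$ with $J(\bar x)u=\ell(\bar x)u$. The linear function
$$
x\mapsto u^T\big(\ell(x)I-J(x)\big)u
$$
is nonnegative near $\bar x$ and vanishes at $\bar x$, so it is identically zero. For $x$ near $\bar x$, the operator $\ell(x)I-J(x)$ is positive semidefinite on $Y$, and hence $J(x)u=\ell(x)u$. By linearity this holds for all $x$. The subspace $Y\cap u^\perp$ is again invariant. Starting from $Y=\R^n$ and repeating, we obtain an orthonormal basis of common eigenvectors.
\end{proof}

The criterion also shows that the failure in \cite[Example 4.4]{FW} does not depend on the loss chosen there.

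\begin{example}
Consider the penalty $\rank A$ on $\R^{n\times n'}$ with $n,n'\ge2$. Padded with zeros, the matrices
$$
A_t=\begin{bmatrix}1&t\\t&t^2\end{bmatrix}
$$
have rank $1$, while the midpoint of $A_t$ and $A_{-t}$ has rank $2$ for $t\ne0$. So the rank-one stratum is not locally convex at $A_0$. By Theorem \ref{main}, for every locally Lipschitz $F_1:\R^{n\times n'}\to\R$ there is a matrix $W$ such that $F_1(A)-\ip{W}{A}+\rank A$ has a critical point of quadratic descent.
\end{example}

\section{Conclusion}

For $\ell_0$ composite and rank models with a locally Lipschitz loss, the critical points of all tilts are local minimizers exactly when the strata of the penalty are locally convex on the domain of the loss and the loss is locally convex on them. The necessity part uses all tilts. It does not cover a fixed least squares loss $\|Ax-b\|^2$ in which $A$ is not injective and only $b$ varies.

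\end{document}
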